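\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}

\title{Contrastive treatment representations from noisy outcomes:\\ exact identifiability and optimal rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a treatment is a text, an image or a molecule, often only a few of its latent attributes affect the outcome. Corcoll et al.\ showed that contrastive learning recovers these attributes if the outcome is a noiseless, invertible function of them and units are matched exactly. We remove all three requirements. We give a contrastive method that identifies the causal latents, and their number, from a noisy outcome that may be a single bit. It suffices that the map from causal latents to outcome distributions is locally injective on a dense set, and we prove that for smooth models no method succeeds without this condition. Under quantitative overlap, separation and Lipschitz conditions, we then prove that the squared identification error is at most linear in the excess contrastive loss, with a constant that does not depend on the number of non-causal latents. For a well-specified class of $N$ models and $n$ samples this gives error $O(\kappa\log N/n)$, where $\kappa$ measures how well the confounders predict the non-causal latents. A matching lower bound shows that this rate is optimal.
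\end{abstract}

\section{Introduction}

Many decisions are choices among rich objects: which message to send, which image to display, which molecule to test. Some hidden attributes of the object change the outcome. Others merely reflect who produced or received it. A representation that keeps the first kind and drops the second tells us which changes to a treatment are worth making.

Corcoll, Vlontzos, O'Riordan and Gilligan-Lee \cite{corcoll} proposed to learn such a representation from pairs of units with the same covariates, calling a pair positive when the outcomes also agree. Their main result, Theorem~3 of \cite{corcoll}, states that this identifies the causal latents up to an invertible map. It assumes that the outcome has no noise, that it is an invertible function of the causal latents, and that matches are exact. The two members of a positive pair then have identical causal latents, and the theory of data augmentation \cite{vonk} applies.

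Take a clinic that sends appointment reminders. Attendance may depend on the urgency and clarity of a message but not on its dialect, which varies with the patient's region. The outcome is one random bit, so it cannot be inverted to give two continuous attributes. Two similar patients who both attend need not have received similar messages, and no two patients are exactly alike. None of the three assumptions holds.

We replace the augmentation argument with a topological one. A contrastive loss whose critic sees the covariates forces the representation to retain the causal latents. We show that a continuous representation of the smallest possible dimension then has no room for anything else. Our main technical result is that this remains true approximately, with no loss in the exponent.

Our contributions are the following.
\begin{enumerate}
\item A contrastive method that identifies the causal latents with noisy, non-invertible outcomes, inexact matches and unknown latent dimension (Theorem~\ref{thm:main}). It does so even when the causal latents are finer than the minimal sufficient statistic.
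\item A proof that, for smooth models, its one condition on the outcome mechanism is necessary for any method (Theorem~\ref{thm:necessary}).
\item An inequality showing that an encoder which nearly retains the causal latents nearly discards the others (Theorem~\ref{thm:rigid}), and the finite-sample guarantee that follows (Theorems~\ref{thm:stable} and~\ref{thm:sample}).
\item A matching lower bound in sample size, model complexity and confounding strength (Theorem~\ref{thm:lower}).
\end{enumerate}

\section{Background and definitions}
\label{sec:background}

We observe covariates $X$, a treatment $T$ and an outcome $Y$, each with values in a Euclidean space. As in \cite{corcoll}, they come from a structural causal model \cite{pearl} with causal latents $T_C$ and non-causal latents $T_{nC}$:
\[
T=\mu(T_C,T_{nC}),\qquad Y=f(T_C,X,\epsilon_Y),\qquad \epsilon_Y \text{ independent of } (T_C,T_{nC},X).
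\]
The variables $T_C$, $T_{nC}$ and $X$ may depend on one another. They take values in closed sets $\cC\subset\R^m$, $\cS\subset\R^d$ and $\cX$, with $m,d\ge1$. Throughout, we assume that:
\begin{itemize}
\item $\cC$ is convex with non-empty interior, and $\cS$ is connected;
\item $\mu$ is a homeomorphism of $\cC\times\cS$ onto its image;
\item the law $P_{c,x}$ of $f(c,x,\epsilon_Y)$ is weakly continuous in $(c,x)$.
\end{itemize}
Thus $P_{c,x}$ is the law of $Y$ given $X=x$ under $\mathrm{do}(T=\mu(c,s))$, for every $s$. We call a value $s$ of $T_{nC}$ a \emph{style}. The model has \emph{full support} if the support of $(T_C,T_{nC},X)$ is $\cC\times\cS\times\cX$.

An \emph{encoder of width $p$} is a continuous map $\psi$ from treatments to $\R^p$. We abbreviate $\psi(\mu(c,s))$ to $\psi(c,s)$.

\begin{definition}[Block identification \cite{vonk,corcoll}]
An encoder block-identifies the causal latents if $\psi(c,s)=\phi(c)$ for all $c,s$, with $\phi$ continuous and injective.
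\end{definition}

Fix a continuous map $g$ and a radius $\delta\in(0,\infty]$. Following Algorithm~1 of \cite{corcoll}, two independent units $(X,T,Y)$ and $(X',T',Y')$ are \emph{matched} if
\[
w(X,X'):=\mathbf 1\{|g(X)-g(X')|\le\delta\}=1 .
\]
Given a threshold $R$, a matched pair is \emph{positive} if $I:=\mathbf 1\{|Y-Y'|\le R\}$ equals $1$, and \emph{negative} otherwise.

Write $B^p$ for the closed unit ball of $\R^p$, $B=B^m$, and $u$ for the uniform distribution on $B$. The variance of a vector is the sum of the variances of its coordinates. We use the following standard facts.
\begin{enumerate}[label=(F\arabic*)]
\item Let $k(y,y')=\exp(-|y-y'|^2/\varepsilon^2)$ with $\varepsilon>0$. A probability measure $P$ is determined by the function $\int k(\cdot,y')P(dy')$, and $\iint k\,d(P-P')\,d(P-P')=0$ only if $P=P'$ \cite{sriper}.
\item A continuous injection from a non-empty open subset of $\R^m$ into $\R^m$ has open image. In particular there is no such injection into $\R^p$ with $p<m$ \cite{deimling}.
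\item For continuous $F:B\to\R^m$ and $z\notin F(\partial B)$, the Brouwer degree $\deg(F,z)$ is unchanged when $F$ and $z$ vary continuously with $z\notin F(\partial B)$. If it is non-zero, then $z\in F(B)$. If $F$ is odd and $0\notin F(\partial B)$, then $\deg(F,0)$ is odd (Borsuk's theorem) \cite{deimling}.
\item Let $e^*(c)$ be the supremum of the averages of $|e|$ over balls centred at $c$. Then $\|e^*\|_{L^2(\R^m)}\le A_m\|e\|_{L^2(\R^m)}$, where $A_m$ depends only on $m$ (Hardy--Littlewood) \cite{stein}.
\item A Lipschitz map from a subset of a Hilbert space to $\R^m$ extends to the whole space with the same constant (Kirszbraun--Valentine) \cite{valentine}.
\end{enumerate}

\section{The problem}
\label{sec:problem}

A contrastive method usually either aligns the representations of positive pairs, or predicts the label $I$ from the two representations. We first show that outcome noise defeats both approaches, even with exact matching on $X$.

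\begin{theorem}
\label{thm:fail}
Let $R\in(0,\infty)$ be fixed, or random and independent of the data. There is a model with full support, exact matching, $m=d=1$ and $c\mapsto P_{c,x}$ injective for each $x$, in which:
\begin{enumerate}[label=(\alph*)]
\item every encoder with $\psi(T)=\psi(T')$ almost surely on positive pairs is constant;
\item if $I$ is predicted on matched pairs from $(\psi(T),\psi(T'))$ alone, then $\psi(T)=T_{nC}$ achieves a strictly smaller squared loss than any function of $T_C$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $X\in\{0,1\}$ be a fair coin and let $\xi_1,\xi_2,\xi_3$ be standard normal, all independent. For $a\neq0$ put
\[
T_C=\xi_1,\quad T_{nC}=X+\xi_2,\quad T=(T_C,T_{nC}),\quad Y=aT_C+(1+X)\xi_3 .
\]
Take $g(x)=x$ and $\delta=1/2$, and condition throughout on $X=X'$. Whatever the latents, $I=1$ has positive probability. So $(T,T')$ has support $\R^4$ on positive pairs, which gives (a).

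The best squared loss for $\psi$ is $\Var I-\Var\E[I\mid\psi(T),\psi(T')]$. Among functions of $T_C$ it is smallest for $T_C$ itself. At $a=0$ the label is independent of $(T_C,T_C')$, whereas
\[
\E[I\mid T_{nC},T'_{nC}]=p_0+(p_1-p_0)P(X=1\mid T_{nC},T'_{nC}),\qquad p_x=P\big((1+x)|\xi_3-\xi_3'|\le R\big).
\]
This is not constant, since $p_0>p_1$. So $T_{nC}$ is strictly better than $T_C$ at $a=0$. As $a\to0$ the label converges almost surely, hence in $L^2$, and the strict inequality persists for small $a\ne0$.
\end{proof}

Matching makes the covariates equal within a pair, but they still vary between pairs. If the predictor cannot see them, it pays to recover them from the style. We will therefore give the covariates to the predictor.

We next ask when identification is possible at all. Define the \emph{response map} $\Lambda(c)=(P_{c,x})_{x\in\cX}$.

\begin{definition}[Active latents]
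The causal latents are active if a dense set of points of $\cC$ have a neighbourhood on which $\Lambda$ is injective.
\end{definition}

The setting of \cite{corcoll} is the case where $P_{c,x}$ is a point mass at $f(c,x)$ and each $f(\cdot,x)$ is smoothly invertible. This requires $Y$ to have at least $m$ coordinates. Activity is much weaker.
\begin{itemize}
\item Let $\cX$ be an interval and let $Y$ be binary with log-odds $c_1x+\dots+c_mx^m$. Then $\Lambda$ is injective, for any $m$.
\item If $m=1$ and $Y=\cos T_C+\epsilon_Y$, the latent is active although $\Lambda$ is not injective.
\item If $m=2$ and $Y=T_C^1+T_C^2+\epsilon_Y$, the latents are not active. Here only their sum should be called causal.
\end{itemize}

Call a model \emph{smooth} if it has full support with $\cC=\R^m$ and $\cS=\R^d$, the pair $(T_C,T_{nC})$ has a continuous positive density whose $T_C$-marginal is finite and continuous, and each function $M_{x,y}(c)=\int k(y,y')P_{c,x}(dy')$ is $C^\infty$.

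\begin{theorem}
\label{thm:necessary}
Suppose the causal latents of a smooth model are not active. Then there is a second smooth model, with the same $m$, $d$ and $f$, the same law of $(X,T,Y)$, and the same outcome laws under all interventions on $T$, such that no encoder block-identifies the causal latents of both.
\end{theorem}

\begin{proof}
There is a non-empty open set $U$ at no point of which $\Lambda$ is locally injective. Let $r(c)$ be the dimension of the span of all the gradients $\nabla M_{x,y}(c)$. By the inverse function theorem, $r<m$ on $U$. Choose $c_0\in U$ maximising $r$ over $U$, and choose $r(c_0)$ of the functions $M_{x,y}$ with independent gradients at $c_0$. Complete them to smooth coordinates $z_1,\dots,z_m$ on a neighbourhood $U_0\subset U$ of $c_0$.

By maximality, on $U_0$ every $\nabla M_{x,y}$ lies in the span of $\nabla z_1,\dots,\nabla z_{r(c_0)}$. Hence $\partial M_{x,y}/\partial z_m=0$ there. Let $\chi$ be smooth and compactly supported in $U_0$ with $\chi(c_0)=1$, and let $(\Phi_a)_{a\in\R}$ be the flow of the vector field $\chi\,\partial/\partial z_m$. This flow preserves every $M_{x,y}$, so by (F1) it preserves $\Lambda$.

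Take a non-zero, smooth, compactly supported $b:\R^d\to\R$. Keep $X$, $T_{nC}$ and $f$, and set
\[
\tilde T_C=\Phi_{b(T_{nC})}(T_C),\qquad \tilde\mu(c,s)=\mu(\Phi_{-b(s)}(c),s).
\]
The change of latents is a diffeomorphism equal to the identity outside a compact set, so the new model is smooth. It has the same $(X,T)$, and $P_{\tilde T_C,x}=P_{T_C,x}$ for all $x$. The observational and interventional laws therefore agree.

If one encoder block-identified both, we would have $\phi(c_0)=\tilde\phi(\Phi_{b(s)}(c_0))$ for all $s$, with $\tilde\phi$ injective. But the vector field does not vanish at $c_0$ and the range of $b$ is a non-trivial interval containing $0$, so $\Phi_{b(s)}(c_0)$ is not constant in $s$.
\end{proof}

The obstruction does not come from allowing $T_C$ and $T_{nC}$ to be dependent given $X$. For any such $f$, start from standard normal latents independent of $X$. In the second model, replace $T_{nC}$ by its conditional quantile transform \cite{rosenblatt} to a standard normal vector given $\tilde T_C$. Both models then have independent latent blocks.

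\section{A contrastive algorithm for noisy outcomes}
\label{sec:method}

What does a positive pair tell us once the outcome is noisy? It no longer certifies equal causal latents. However, given both covariate values, the \emph{probability} of a positive label depends on the treatments only through their causal latents. If the threshold is random, these probabilities distinguish outcome laws.

Fix $\varepsilon>0$ and draw $R$ independently of the data, with $P(R\ge r)=\exp(-r^2/\varepsilon^2)$. Given the latents and covariates of the two units, $I$ has mean
\[
K(c,x,c',x')=\iint k(y,y')\,P_{c,x}(dy)\,P_{c',x'}(dy'),
\]
which is a continuous function. A \emph{critic} is a continuous map $q:(\R^p\times\cX)^2\to[0,1]$. Our loss is
\[
\cL(\psi,q)=\E\Big[w(X,X')\big(I-q(\psi(T),X,\psi(T'),X')\big)^2\Big].
\]
It equals a constant plus the \emph{excess loss}
\begin{equation}
\label{eq:excess}
\cE(\psi,q)=\E\Big[w(X,X')\big(q(\psi(T),X,\psi(T'),X')-K(T_C,X,T_C',X')\big)^2\Big].
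\end{equation}
Call $\psi$ \emph{optimal} if, with some critic, it minimises $\cL$ over all encoders and critics of all widths.

When $\Lambda$ is not injective, an optimal encoder may merge distinct causal values. We break such ties with a second contrast, which asks whether the treatments themselves are close. For continuous $q_T:\R^p\times\R^p\to[0,1]$, let
\[
\mathcal J(\psi,q_T)=\E\Big[\big(\mathbf 1\{|T-T'|\le R\}-q_T(\psi(T),\psi(T'))\big)^2\Big].
\]

\begin{theorem}
\label{thm:main}
Suppose the model has full support and the causal latents are active. For every choice of $g$, $\delta$ and $\varepsilon$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item Optimal encoders exist, and their smallest width is $m$. Every optimal encoder of width $m$ has the form $\psi(c,s)=\phi(c)$, where $\phi$ is continuous and $\phi(c)=\phi(c')$ implies $\Lambda(c)=\Lambda(c')$.
\item If $\Lambda$ is injective, every optimal encoder of width $m$ block-identifies the causal latents.
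\item Suppose the law of $T_{nC}$ given $T_C=c$ has a version that is weakly continuous in $c$. Then, whether or not $\Lambda$ is injective, $\mathcal J$ attains its minimum over optimal encoders of width $m$ and all $q_T$. Every minimiser block-identifies the causal latents.
\end{enumerate}
\end{theorem}

\begin{proof}
The encoder $\psi(c,s)=c$ has zero excess loss with the critic $K$, extended to $\R^m$ by projecting onto $\cC$. So an encoder is optimal exactly when $\cE(\psi,q)=0$ for some $q$.

Take such a pair. The set $\{|g(x)-g(x')|<\delta\}$ is open and contains all pairs with $x=x'$. On it, the difference inside \eqref{eq:excess} is continuous and almost surely zero. By full support it is zero everywhere on this set. In particular,
\[
q(\psi(c,s),x,\psi(c',s'),x)=K(c,x,c',x)\qquad\text{for all }c,s,c',s',x.
\]
If $\psi(c,s)=\psi(c',s')$, it follows that $K(c,x,c,x)=K(c,x,c',x)=K(c',x,c',x)$ for every $x$. The double integral in (F1) then vanishes for $P_{c,x}$ and $P_{c',x}$. Hence
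\begin{equation}
\label{eq:sufficient}
\psi(c,s)=\psi(c',s')\quad\Longrightarrow\quad\Lambda(c)=\Lambda(c').
\end{equation}

Let $U\subset\cC$ be an open ball on which $\Lambda$ is injective, and fix $s_0\in\cS$. By \eqref{eq:sufficient}, $\psi(\cdot,s_0)$ is injective on $U$. By (F2), the width is at least $m$. Now let the width be $m$, so that $\psi(U,s_0)$ is open. For $c\in U$, \eqref{eq:sufficient} gives
\[
\{s:\psi(c,s)=\psi(c,s_0)\}=\{s:\psi(c,s)\in\psi(U,s_0)\}.
\]
The left side is closed and contains $s_0$, and the right side is open in $\cS$. Since $\cS$ is connected, both equal $\cS$. By activity, such balls $U$ cover a dense subset of $\cC$. Continuity gives $\psi(c,s)=\psi(c,s_0)=:\phi(c)$ everywhere. Together with \eqref{eq:sufficient}, this proves (a) and (b).

For (c), let $N_c$ be the law of $T$ given $T_C=c$. It is weakly continuous in $c$, so $K_T(c,c')=\iint k\,dN_c\,dN_{c'}$ is continuous. By (a), every competing encoder is some $\phi(T_C)$, and for these
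\[
\mathcal J(\psi,q_T)=\text{constant}+\E\big[\big(q_T(\phi(T_C),\phi(T_C'))-K_T(T_C,T_C')\big)^2\big].
\]
The second term is zero for $\phi(c)=c$ and $q_T=K_T$. So minimisers exist, and by full support each satisfies $q_T(\phi(c),\phi(c'))=K_T(c,c')$ for all $c,c'$. As before, $\phi(c)=\phi(c')$ then gives $N_c=N_{c'}$. These measures are carried by $\mu(\{c\}\times\cS)$ and $\mu(\{c'\}\times\cS)$, which are disjoint unless $c=c'$.
\end{proof}

Part (b) covers the setting of \cite[Theorem~3]{corcoll}. Smooth models satisfy the continuity condition of (c), by Scheff\'e's lemma. Theorems~\ref{thm:necessary} and~\ref{thm:main} therefore give an exact characterisation: \emph{within smooth models, the causal latents are identifiable if and only if they are active, and the contrastive method identifies them whenever they are}.

\subsection{Approximate solutions}

Theorem~\ref{thm:main} concerns exact minimisers, which finite data never provide. The loss has no term that penalises dependence on style, so it is not evident that a near-minimiser is nearly invariant. We now prove that it is.

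A probability measure $\nu$ on $\cS$ has \emph{Poincar\'e constant} $\sigma$ if $\Var_\nu\omega\le\sigma^2\int|\nabla\omega|^2d\nu$ for all bounded Lipschitz $\omega:\R^d\to\R$. Here $|\nabla\omega|(s)=\limsup_{s'\to s}|\omega(s')-\omega(s)|/|s'-s|$. This is a quantitative form of connectedness. A Gaussian with covariance at most the identity has $\sigma=1$ in every dimension \cite{bgl}.

\begin{theorem}
\label{thm:rigid}
Let $\nu$ have Poincar\'e constant $\sigma$. Let $\psi:B\times\cS\to B$ be $L$-Lipschitz and $h:B\to B$ be $H$-Lipschitz, with $L,H\ge1$. Then
\[
\int\Var_{\nu}\psi(c,\cdot)\,u(dc)\;\le\;A_0\iint|h(\psi(c,s))-c|^2\,u(dc)\,\nu(ds),
\]
where $A_0$ depends only on $m,L,H,\sigma$.
\end{theorem}

\begin{proof}
Write $\psi_s=\psi(\cdot,s)$ and
\[
e_s(c)=|h(\psi_s(c))-c|,\qquad \eta(s)=\int e_s^2\,du,\qquad \eta=\int\eta(s)\,\nu(ds),\qquad \ell=1+LH.
\]
Each $e_s$ is $\ell$-Lipschitz and at most $2$. The triangle inequality gives
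\begin{equation}
\label{eq:triangle}
|a-b|\le e_{s'}(a)+e_s(b)+H|\psi_{s'}(a)-\psi_s(b)|\qquad(a,b\in B).
\end{equation}
For $a\in B$ and $0<t\le2$, the set $(1-t/2)a+(t/2)B$ lies in $B$ and within distance $t$ of $a$. Hence, for $r>0$,
\begin{equation}
\label{eq:spread}
e_s(a)\ge r\ \Longrightarrow\ e_s\ge \frac r2\text{ on a set of $u$-measure }\Big(\frac r{4\ell}\Big)^m\text{ within distance }\frac r{2\ell}\text{ of }a.
\end{equation}
Call a style $s$ \emph{good} if $\max e_s\le e_0:=1/(24\ell)$, and \emph{bad} otherwise. By \eqref{eq:spread} and Markov's inequality,
\begin{equation}
\label{eq:bad}
\nu(\text{bad})\le A_1\eta,\qquad A_1=(2/e_0)^2(4\ell/e_0)^m.
\end{equation}

\emph{Step 1: a good style has non-zero degree.} Let $s$ be good. We use the homotopy from the classical proof of invariance of domain \cite{deimling}:
\[
b\longmapsto\psi_s\Big(\frac b{1+t}\Big)-\psi_s\Big(\frac{-tb}{1+t}\Big),\qquad 0\le t\le1.
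\]
For $|b|=1$ the two arguments are at distance $1>2e_0$, so by \eqref{eq:triangle} the map does not vanish on $\partial B$. It equals $\psi_s-\psi_s(0)$ at $t=0$ and is odd at $t=1$. By (F3), $\deg(\psi_s,\psi_s(0))\ne0$. Also, \eqref{eq:triangle} gives $|\psi_s(b)-\psi_s(0)|\ge1/(2H)$ for $|b|=1$. Therefore
\begin{equation}
\label{eq:degree}
\deg(\psi_s,z)\ne0\qquad\text{whenever }|z-\psi_s(0)|<1/(2H).
\end{equation}

\emph{Step 2: neighbouring styles nearly agree.} Call good styles $s,s'$ \emph{neighbours} if $|\psi_{s'}(0)-\psi_s(0)|<1/(2H)$. Fix neighbours $s,s'$ and a point $c\in B$. We claim that there are $a,b\in B$ with
\[
\psi_{s'}(a)=\psi_s(b)\qquad\text{and}\qquad|c-a|\le|a-b|.
\]
Consider the path $t\mapsto\psi_{s'}(tc)$, $0\le t\le1$. If it avoids $\psi_s(\partial B)$, then \eqref{eq:degree} and (F3) show that $\psi_{s'}(c)\in\psi_s(B)$, and we take $a=c$. Otherwise $\psi_{s'}(a)=\psi_s(b)$ for some $a=tc$ and $|b|=1$. In that case $|c-a|=|c|-|a|\le1-|a|\le|a-b|$. This proves the claim.

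Put $r=|a-b|/2$. Then $|c-a|\le2r$ and $|c-b|\le4r$, so
\begin{equation}
\label{eq:close}
|\psi_{s'}(c)-\psi_s(c)|\le L|c-a|+L|c-b|\le6Lr.
\end{equation}
By \eqref{eq:triangle}, $2r\le e_{s'}(a)+e_s(b)$. This has two consequences. First, $r\le e_0$, so \eqref{eq:close} with $c=0$ gives
\begin{equation}
\label{eq:gap}
|\psi_{s'}(0)-\psi_s(0)|\le6Le_0<1/(4H).
\end{equation}
Second, one of $e_{s'}(a)$ and $e_s(b)$ is at least $r$. Let $e=e_s+e_{s'}$, extended by zero outside $B$. If $r>0$, the set given by \eqref{eq:spread} lies in the ball of radius $5r$ about $c$. Averaging over that ball gives $e^*(c)\ge(r/2)(20\ell)^{-m}$. With \eqref{eq:close}, we obtain for every $c\in B$
\[
|\psi_{s'}(c)-\psi_s(c)|\le12L(20\ell)^m\,e^*(c).
\]
By (F4), there is $A_2=A_2(m,L,H)$ such that all neighbours satisfy
\begin{equation}
\label{eq:neighbours}
\int|\psi_{s'}-\psi_s|^2\,du\le A_2\big(\eta(s)+\eta(s')\big).
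\end{equation}

\emph{Step 3: most pairs of styles are neighbours.} By \eqref{eq:gap}, being neighbours is an equivalence relation on good styles. There are finitely many classes $G_j$, because the values $\psi_s(0)\in B$ from different classes are at least $1/(2H)$ apart. Put $r_0=1/(10\ell)$. Since $\psi$ is $L$-Lipschitz, different classes are at distance at least $1/(2LH)>5r_0$ in $\cS$. Define
\[
\omega_j(s)=\min\big\{1,\ \big(2-\operatorname{dist}(s,G_j)/r_0\big)_+\big\}.
\]
This function is $1$ on $G_j$ and $0$ on the other classes. Its slope is at most $1/r_0$, and is zero outside the shell $\{r_0\le\operatorname{dist}(\cdot,G_j)\le2r_0\}$. The shells are disjoint and contain no good style. For independent $S,S'\sim\nu$, the Poincar\'e inequality gives
\[
P(S,S'\text{ good but not neighbours})\le\frac12\sum_j\E\big(\omega_j(S)-\omega_j(S')\big)^2=\sum_j\Var_\nu\omega_j\le100\sigma^2\ell^2\,\nu(\text{bad}).
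\]
By \eqref{eq:bad}, $S$ and $S'$ fail to be neighbours with probability at most $(2+100\sigma^2\ell^2)A_1\eta$. On that event we use $|\psi_S-\psi_{S'}|\le2$, and otherwise we use \eqref{eq:neighbours}. Thus
\[
\int\Var_\nu\psi(c,\cdot)\,u(dc)=\frac12\,\E\int|\psi_S-\psi_{S'}|^2\,du\le\big(A_2+2(2+100\sigma^2\ell^2)A_1\big)\eta.\qedhere
\]
\end{proof}

Both structural hypotheses are needed. With width $m+1$, the encoder $(c,\sin s_1)/\sqrt2$ has an exact Lipschitz decoder and depends on style. If the styles form two separated clusters, the same is true of $c/3\pm(1/2,0,\dots,0)$, with the sign set by the cluster.

To apply Theorem~\ref{thm:rigid} we need a quantitative form of overlap. Asking for every style to occur at every covariate value with comparable density is very restrictive when $d$ is large \cite{damour}. We ask for overlap only within strata. Let $\cC=B$. Suppose there is a random index $V$, with probability kernels $\nu_v$ on $\cS$ and $\pi_v$ on $\cX$, and constants $\gamma,\lambda\in(0,1]$, $\sigma>0$ and $\kappa\ge1$, such that the following hold. The learner needs to know none of these objects.
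\begin{enumerate}[label=(A\arabic*)]
\item \textbf{Overlap.} As measures, $\operatorname{Law}(T_C,T_{nC},X)\ge\gamma\,\E[u\otimes\nu_V\otimes\pi_V]$.
\item \textbf{Style variation.} Each $\nu_v$ has Poincar\'e constant $\sigma$. The mixture $\nu=\E\nu_V$ satisfies $\Var_\nu\omega\le\kappa\,\E\Var_{\nu_V}\omega$ for all bounded measurable $\omega$.
\item \textbf{Separation.} For all $v$ and all $c,\tilde c\in B$,
\[
\int\E\Big[w(x,X')\big(K(c,x,T_C',X')-K(\tilde c,x,T_C',X')\big)^2\Big]\pi_v(dx)\ge\lambda^2|c-\tilde c|^2.
\]
\end{enumerate}

Ordinary overlap corresponds to a single stratum, with $\kappa=1$. For an example with strong confounding, let $X,\xi$ be independent $\mathcal N(0,I_d)$ vectors and
\begin{equation}
\label{eq:gauss}
T_{nC}=\rho X+\sqrt{1-\rho^2}\,\xi,\qquad 0\le\rho<1.
\end{equation}
Let $T_C$, given $(T_{nC},X)$, have density at least $\gamma$ with respect to $u$. Take $V=X$, let $\pi_v$ be the point mass at $v$, and let $\nu_v=\mathcal N(\rho v,(1-\rho^2)I_d)$. The Hermite expansion gives $\Var\E[\omega(T_{nC})\mid X]\le\rho^2\Var\omega(T_{nC})$ \cite{bgl}. So (A1) and (A2) hold with $\sigma=1$ and $\kappa=1/(1-\rho^2)$, for every $d$. Further covariates independent of $(X,\xi)$ can vary under $\pi_v$, which helps with (A3). Appendix~\ref{app:sep} gives a general sufficient condition for (A3).

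Call $(\psi,q)$ of width $p$ \emph{$L$-regular}, for $L\ge1$, if $\psi$ takes values in $B^p$ and is $L$-Lipschitz in $(c,s)$, and $q$ is $L$-Lipschitz in its first argument. Put $H=L/\lambda$. Let $Q=u\otimes\nu$, under which style is set independently of the causal latents. For $p=m$, the \emph{identification error} is
\[
\err(\psi)=\inf_\phi\E_Q|\psi(c,s)-\phi(c)|^2+\inf_h\E_Q|h(\psi(c,s))-c|^2,
\]
where $\phi:B\to B$ is measurable and $h:B\to B$ is $H$-Lipschitz. The first term measures the non-causal information kept. The second measures the causal information lost.

\begin{theorem}
\label{thm:stable}
Assume (A1)--(A3), and let $(\psi,q)$ be $L$-regular of width $p$.
\begin{enumerate}[label=(\alph*)]
\item If $p=m$, then $\err(\psi)\le A\,\kappa\,\cE(\psi,q)$, where $A$ depends only on $m,L,\lambda,\gamma,\sigma$.
\item If $p<m$, then $\cE(\psi,q)\ge\Delta:=\gamma\lambda^2(6H)^{2-2m}/32$.
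\end{enumerate}
\end{theorem}

\begin{proof}
We first turn the critic into a decoder. Let $\|\cdot\|_v$ be the $L^2$ norm of the measure $w(x,x')\,\pi_v(dx)\,P_{T,X}(dt',dx')$, which has mass at most $1$. In this Hilbert space define
\[
F_v(c)=\big[(x,t',x')\mapsto K(c,x,c',x')\big],\qquad G_v(z)=\big[(x,t',x')\mapsto q(z,x,\psi(t'),x')\big],
\]
where $c'$ is the causal latent of $t'$. The map $G_v$ is $L$-Lipschitz. By (A3), $F_v$ has a $(1/\lambda)$-Lipschitz inverse on its image. Extend this inverse by (F5), apply it to $G_v(z)$, and project onto $B$. This defines an $H$-Lipschitz map $h_v:B^p\to B$ with $|h_v(z)-c|\le\|G_v(z)-F_v(c)\|_v/\lambda$. Hence
\[
\iint|h_v(\psi(c,s))-c|^2\,du\,d\nu_v\le\eta_v:=\frac1{\lambda^2}\iint\|G_v(\psi(c,s))-F_v(c)\|_v^2\,du\,d\nu_v.
\]
Applying (A1) to the first unit in \eqref{eq:excess} gives $\E\eta_V\le\cE/(\gamma\lambda^2)$.

For (a), let $\phi(c)=\int\psi(c,s)\,\nu(ds)$ and $D=\E_Q|\psi-\phi|^2$. By (A2) and Theorem~\ref{thm:rigid},
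\[
D=\int\Var_\nu\psi(c,\cdot)\,du\le\kappa\,\E\int\Var_{\nu_V}\psi(c,\cdot)\,du\le\kappa A_0\,\E\eta_V.
\]
It remains to find one decoder that works across strata. Let $D_v=\iint|\psi-\phi|^2\,du\,d\nu_v$, so that $\E D_V=D$. Choose $v$ with $\eta_v+H^2D_v\le\E\eta_V+H^2D$. Then $\int|h_v(\phi(c))-c|^2\,du\le2(\eta_v+H^2D_v)$, and so
\[
\E_Q|h_v(\psi(c,s))-c|^2\le2H^2D+4(\E\eta_V+H^2D).
\]
This proves (a) with $A=\big((1+6H^2)A_0+4\big)/(\gamma\lambda^2)$.

For (b), let $r=(6H)^{1-m}/4$. Cover $B^p$ by at most $(3H/r)^{m-1}$ balls of radius $r/H$ centred in $B^p$. The points within distance $r$ of $h_v(B^p)$ then have $u$-measure at most $(3H/r)^{m-1}(2r)^m=1/2$. So $\eta_v\ge r^2/2$ for every $v$, and $\cE\ge\gamma\lambda^2r^2/2=\Delta$.
\end{proof}

The identification error also controls effect estimates. Let $S,S'\sim\nu$ and $c\sim u$ be independent. Any outcome model $\hat y(z,x)$ that is $1$-Lipschitz in $z$ satisfies, for every $x$,
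\[
\E\big(\hat y(\psi(c,S),x)-\hat y(\psi(c,S'),x)\big)^2\le2\err(\psi).
\]
This is the spurious effect of changing only the style, the kind of error measured experimentally in \cite{corcoll}. If the mean $\bar y(c,x)$ of $P_{c,x}$ is $1$-Lipschitz in $c$, then the model $\bar y(h(z),x)$ with the best decoder $h$ recovers true effects as well. For two treatments drawn from $Q$, its conditional average treatment effect has mean squared error at most $4\err(\psi)$ at every $x$.

\subsection{Finite samples}

With data, the random threshold can be averaged out by replacing $I$ with $k(Y,Y')$. This changes the loss only by a constant.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Contrastive treatment representation with width selection.

\textbf{Input:} independent units $(X_i,T_i,Y_i)_{i\le n}$ with $n\ge2$; finite non-empty classes $\cF_1,\dots,\cF_{p_{\max}}$ of encoder--critic pairs, where $\cF_p$ has width $p$; a penalty $\alpha>0$.
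\begin{enumerate}
\item For each $p$, find $(\hat\psi_p,\hat q_p)\in\cF_p$ minimising
\[
\hat\cL(\psi,q)=\frac1{n(n-1)}\sum_{i\ne j}w(X_i,X_j)\big(k(Y_i,Y_j)-q(\psi(T_i),X_i,\psi(T_j),X_j)\big)^2 .
\]
\item Choose $\hat p$ minimising $\hat\cL(\hat\psi_p,\hat q_p)+\alpha p$.
\end{enumerate}
\textbf{Output:} the encoder $\hat\psi_{\hat p}$.
}}
\medskip

\begin{theorem}
\label{thm:sample}
Assume (A1)--(A3) and $p_{\max}\ge m$. Suppose the classes contain $N$ pairs in total, all $L$-regular. For $\beta\in(0,1)$ put
\[
\zeta=3\min_{\cF_m}\cE+\frac{24\log(2N/\beta)}{\lfloor n/2\rfloor}.
\]
With probability at least $1-\beta$, we have $\err(\hat\psi_m)\le A\kappa\zeta$, and $\hat p=m$ for every $\alpha\in[\zeta,\Delta/(2m)]$.
\end{theorem}

\begin{proof}
Let $\hat\cE(\psi,q)$ be $\hat\cL(\psi,q)$ minus the same sum with the true function $K$ in place of the critic. The subtracted term is the same for all pairs $(\psi,q)$. The summands of $\hat\cE$ are $w\,(K-q)(2k-K-q)$. They lie in $[-1,1]$, have mean $\cE$, and have second moment at most $4\cE$.

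Let $n'=\lfloor n/2\rfloor$. The statistic $\hat\cE$ is an average, over permutations of the sample, of means of $n'$ independent summands. By Jensen's inequality its moment generating function is at most that of one such mean \cite[Section~5]{hoeffding}. So Bernstein's inequality \cite{blm} applies. With probability at least $1-2e^{-t}$,
\[
|\hat\cE-\cE|\le\sqrt{\frac{8\cE t}{n'}}+\frac{4t}{3n'}\le\frac\cE2+\frac{6t}{n'}.
\]
Take $t=\log(2N/\beta)$ and $r=6t/n'$. With probability at least $1-\beta$, all $N$ pairs satisfy $\cE/2-r\le\hat\cE\le3\cE/2+r$.

On this event, $\hat\cE(\hat\psi_m,\hat q_m)\le\frac32\min_{\cF_m}\cE+r=\zeta/2-r$. Hence $\cE(\hat\psi_m,\hat q_m)\le\zeta$, and Theorem~\ref{thm:stable}(a) gives the first claim.

For the second claim, compare the values of $\hat\cE+\alpha p$. If $p>m$, this is at least $\alpha(m+1)-r$. If $p<m$, Theorem~\ref{thm:stable}(b) shows that it is at least $\Delta/2-r+\alpha\ge\alpha(m+1)-r$. For $(\hat\psi_m,\hat q_m)$ it is at most $\alpha m+\zeta/2-r$, which is strictly smaller.
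\end{proof}

Any penalty that tends to zero while staying above $\zeta$ is therefore valid for large $n$. Finite classes also cover parametric ones by discretisation. Suppose the critic's output is Lipschitz in $d_0$ bounded parameters of the pair, and some parameter value of width $m$ has zero excess loss. A net of mesh $n^{-1/2}$ then gives $\zeta=O(d_0\log n/n)$ for fixed $\beta$ and $p_{\max}$.

\section{Related work}
\label{sec:related}

The closest work is \cite{corcoll}, from which we take the model and the construction of pairs. We change its method by randomising the threshold, giving the covariates to the critic, and selecting the width and breaking ties as above. Theorem~\ref{thm:fail} shows that some change is needed. Kaddour et al.\ \cite{kaddour} and Kramer et al.\ \cite{kramer} estimate effects of structured or high-dimensional treatments. Nabi et al.\ \cite{nabi} and Hsiao et al.\ \cite{hsiao} study causal sufficient dimension reduction, and Wibisono and Wang \cite{wibisono} learn the most influential binary feature of a treatment. Our target is instead the whole causal block under nonlinear mixing.

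Block identification was introduced by von K\"ugelgen et al.\ \cite{vonk} and extended to multimodal data in \cite{daunhawer}. These results use two views with exactly the same content. In that setting, with independent blocks and three bounded derivatives, Lyu et al.\ \cite{lyu} bound the mean squared derivative of the encoder with respect to style by $O(n^{-1/3})$. Their error measure differs from ours, so the rates are not directly comparable. Finite-sample results for nonlinear independent component analysis appear in \cite{lyufu,jiang}. We use neither content-sharing views nor independent components.

That near-minimisers of contrastive losses retain the relevant information is known \cite{tosh,linmei}. Our decoder, which evaluates the critic against reference units, follows the landmark idea of Tosh et al.\ \cite{tosh}. Grouping inputs by the outcome law they induce is the basis of nonlinear sufficient dimension reduction \cite{lee} and causal feature learning \cite{chalupka}, and \eqref{eq:sufficient} is a statement of that kind. The target there corresponds to $\Lambda(T_C)$, which can be strictly coarser than the block recovered by Theorem~\ref{thm:main}(c).

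The principle that a minimal sufficient representation is invariant to nuisances is developed, in terms of mutual information, by Achille and Soatto \cite{achille}. Iten et al.\ \cite{iten} bound the width of a sufficient representation by a dimension argument. Gui et al.\ \cite{gui} show that multimodal contrastive learning adapts to intrinsic dimension when perfectly aligned representations exist. Spectral connectivity conditions are used in contrastive learning by HaoChen et al.\ \cite{haochen}. To our knowledge, the characterisation by activity, the inequality of Theorem~\ref{thm:rigid} and the resulting optimal rate are new.

\section{Irreducible error}
\label{sec:lower}

For a well-specified class and fixed $\beta$, Theorem~\ref{thm:sample} gives error $O(\kappa\log N/n)$. The factor $\kappa$ grows without bound as style becomes a perfect proxy for the confounders. We now show that no method, contrastive or not, can do better.

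\begin{theorem}
\label{thm:lower}
Take $\varepsilon=1$ and $\delta=\infty$. There are absolute constants $L,\lambda,\gamma,\sigma,a_0>0$ with the following property. For all $d\ge4$, $n\ge2$ and $\kappa\ge1$, there are $N=2^d$ models with $m=1$ and scalar outcome, and a class $\cF_1$ of $N$ encoder--critic pairs, such that:
\begin{enumerate}[label=(\alph*)]
\item in each model, (A1)--(A3) hold, every pair in $\cF_1$ is $L$-regular, and one pair has zero excess loss;
\item for any estimator $\hat\psi$ of an encoder into $B$ from $n$ units, in one of the models
\[
P\Big(\err(\hat\psi)\ge a_0\min\Big\{1,\frac{\kappa\log N}n\Big\}\Big)\ge\frac12 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The models.} On $B=[-1,1]$ let $\Phi_a(z)=\tanh(a+\operatorname{artanh}z)$, with $\Phi_a(\pm1)=\pm1$. Then
\[
\Phi_a\circ\Phi_b=\Phi_{a+b},\qquad\partial_a\Phi_a=1-\Phi_a^2\in[0,1],\qquad e^{-2|a|}\le\partial_z\Phi_a\le e^{2|a|}.
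\]
Draw $X$ and $S=T_{nC}$ as in \eqref{eq:gauss}, with $1-\rho^2=1/\kappa$. Draw $U\sim u$ independently and set $T=(U,S)$. For $|\theta|\le1/2$, put $a_\theta(s)=\sin\langle\theta,s\rangle$ and define model $\theta$ by
\[
T_C=c_\theta(T):=\Phi_{a_\theta(S)}(U),\qquad Y=\Phi_{-a_\theta(\rho X)}(T_C)+\epsilon_Y,\qquad\epsilon_Y\sim\mathcal N(0,1).
\]
Its mixing map is $\mu(c,s)=(\Phi_{-a_\theta(s)}(c),s)$. Let $r^2=\min\{1/4,\kappa d/(4n)\}$. By a volume comparison, the ball of radius $r$ in $\R^d$ contains a set $\Theta$ of $2^d$ points at mutual distance at least $r/2$. We use the models $\theta\in\Theta$.

\emph{Proof of (a).} Given $(S,X)$, the density of $T_C$ with respect to $u$ is at least $e^{-2}$. So (A1) and (A2) hold as explained after \eqref{eq:gauss}.

The mean outcome is $\bar y(c,x)=\Phi_{-a_\theta(\rho x)}(c)$, and $K=\bar k(\bar y(c,x)-\bar y(c',x'))$ with $\bar k(z)=5^{-1/2}e^{-z^2/5}$. The function
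\[
(y,\tilde y)\longmapsto\frac1{|y-\tilde y|^2}\int\big(\bar k(y-y')-\bar k(\tilde y-y')\big)^2u(dy')
\]
extends continuously to $B\times B$. It is positive off the diagonal, because distinct translates of $\bar k$ agree at only one point. On the diagonal it equals $\int\bar k'(y-y')^2u(dy')>0$. So it is bounded below by an absolute positive constant. Moreover $|\bar y(c,x)-\bar y(\tilde c,x)|\ge e^{-2}|c-\tilde c|$, and $\bar y(T_C',X')$ has density at least $e^{-4}$ with respect to $u$. This gives (A3) with an absolute $\lambda$.

Let $\cF_1$ consist of the encoders $c_\theta$, each with the function $K$ of its own model as critic. In model $\theta'$, the encoder $c_\theta$ is
\begin{equation}
\label{eq:cross}
(c,s)\longmapsto\Phi_{a_\theta(s)-a_{\theta'}(s)}(c).
\end{equation}
So every pair is $L$-regular with $L=e^4+1$, and the pair with $\theta=\theta'$ has zero excess loss.

\emph{No encoder is accurate in two models.} Fix $\theta\ne\theta'$ in $\Theta$. Gaussian integration by parts gives $\E[S\,a_\theta(S)]=\theta e^{-|\theta|^2/2}$. On $|\theta|\le1/2$, the derivative of this map is $e^{-|\theta|^2/2}(I_d-\theta\theta^\top)\succeq I_d/2$. By Bessel's inequality,
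\[
\Var\big(a_\theta(S)-a_{\theta'}(S)\big)\ge|\theta-\theta'|^2/4\ge r^2/16.
\]
Let $Q_\theta$ be the law of $T$ in model $\theta$ when the latents are drawn from $Q$. For $|c|\le1/2$ and $|a|\le2$ we have $\partial_a\Phi_a(c)\ge\cosh^{-2}3$. Taking the variance of \eqref{eq:cross} over $s$ for such $c$, we find that every measurable function $\omega$ satisfies
\[
\E_{Q_{\theta'}}|c_\theta-\omega(c_{\theta'})|^2\ge\frac{r^2}{32\cosh^43}.
\]
Each $Q_\theta$ has density between $e^{-2}$ and $e^2$ with respect to the law of $(U,S)$, so $Q_{\theta'}\le e^4Q_\theta$. For any encoder $\psi$, and any $h,\phi$ as in the definition of $\err$, the choice $\omega=h\circ\phi$ gives
\[
\frac{r^2}{32\cosh^43}\le2e^4\,\E_{Q_\theta}|c_\theta-h(\psi)|^2+2H^2\,\E_{Q_{\theta'}}|\psi-\phi(c_{\theta'})|^2.
\]
Hence there is an absolute $a_1>0$ such that $\err(\psi)<a_1r^2$ holds in at most one of the models.

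\emph{The models are hard to distinguish.} The law of $(X,T)$ does not depend on $\theta$. Given $(X,T)$, the outcome is normal with variance $1$ and mean $\Phi_{a_\theta(S)-a_\theta(\rho X)}(U)$. So the law $P_\theta$ of one unit satisfies
\[
\mathrm{KL}(P_\theta\,\|\,P_0)\le\tfrac12\,\E\langle\theta,S-\rho X\rangle^2\le\frac{r^2}{2\kappa}.
\]
For $\theta$ uniform on $\Theta$, the mutual information between $\theta$ and the sample is therefore at most $nr^2/(2\kappa)\le d/8$. By Fano's inequality \cite{cover}, every rule for guessing $\theta$ fails with probability at least
\[
1-\frac{d/8+\log2}{d\log2}\ge\frac12 .
\]
Apply this to the rule that outputs the unique model in which $\err(\hat\psi)<a_1r^2$, when there is one. In some model, $\err(\hat\psi)\ge a_1r^2$ with probability at least $1/2$. Since $r^2\ge\frac14\min\{1,\kappa\log N/n\}$, this proves (b).
\end{proof}

In these models, Algorithm~1 has excess loss $O(d/n)$ with probability at least $3/4$. So in Theorem~\ref{thm:stable}(a), neither the linear dependence on $\cE$ nor the linear dependence on $\kappa$ can be improved.

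\section{Conclusion}

Contrastive identification of causal treatment latents does not need a noiseless outcome, an invertible mechanism, exact matches or a known latent dimension. Among smooth models it is possible exactly when the latents are active. Under overlap within strata and separation, the identification error of a Lipschitz encoder is at most linear in its excess loss, and the resulting sample rate is optimal.

Several limits remain. Our constants grow rapidly with the number $m$ of causal latents. Condition (A3) forces the response map to be injective, so the tie-breaking step has only a population guarantee. We assume that all confounders are observed, we do not analyse how the loss is minimised, and we have not evaluated the method empirically.

\appendix
\section{Checking separation}
\label{app:sep}

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $M(c,x)=\int k(\cdot,y)P_{c,x}(dy)\in\mathcal H$. Then $M$ is continuous and $K(c,x,c',x')=\langle M(c,x),M(c',x')\rangle$.

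\begin{proposition}
Let $\cX$ be compact and let $(T_C,X)$ have support $B\times\cX$. Suppose $M$ has a derivative in $c$ that is continuous in $(c,x)$. Suppose all $\pi_v$ lie in a weakly compact set $\Pi$ of probability measures, and that for each $\pi\in\Pi$ the map $c\mapsto M(c,\cdot)\in L^2(\pi;\mathcal H)$ is injective with everywhere injective derivative. Then (A3) holds for some $\lambda>0$.
\end{proposition}

\begin{proof}
Otherwise there are $\pi_j\in\Pi$ and $c_j\ne\tilde c_j$ for which the left side of (A3), divided by $|c_j-\tilde c_j|^2$, tends to zero. Pass to a subsequence along which $\pi_j\to\pi$, $c_j\to c$, $\tilde c_j\to\tilde c$ and $(\tilde c_j-c_j)/|\tilde c_j-c_j|\to b$. Uniformly in $x$,
\[
\frac{M(\tilde c_j,x)-M(c_j,x)}{|\tilde c_j-c_j|}\longrightarrow D(x):=\int_0^1\partial_bM\big(c+t(\tilde c-c),x\big)\,dt.
\]
Choose a continuous $w_0$ with $0\le w_0\le w$ and $w_0(x,x)=1$. Passing to the limit gives
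\[
\int\E\big[w_0(x,X')\langle D(x),M(T_C',X')\rangle^2\big]\,\pi(dx)=0.
\]
By continuity and the support assumption, $D(x)$ is orthogonal to $M(c',x)$ for all $c'\in B$ and all $x$ in the support of $\pi$. But $D(x)$ is a limit of linear combinations of these vectors, so $D(x)=0$. This contradicts injectivity if $c\ne\tilde c$, and injectivity of the derivative if $c=\tilde c$.
\end{proof}

\end{document}
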